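# The Price of Bid–Ask Spreads in Local Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact call prices determine one local volatility model, whereas bid and ask prices leave many. We find, to leading order in the spread, the range of prices that these models assign to a path-dependent claim. We assume that the mid surface comes from a smooth, nondegenerate local volatility, that the spread is $\varepsilon s$ with $s$ continuous and compactly supported in maturity and strike, and that the payoff is a difference of convex Lipschitz functions of finitely many fixings. The highest and lowest prices then differ from the mid price by $\kappa\sqrt\varepsilon$ times an explicit integral, up to $o(\sqrt\varepsilon)$. The constant $\kappa$ does not depend on the model, the spread or the payoff. We characterize it by a cell problem and prove $2/3\le\kappa\le1$; its exact value remains open. We also identify the limiting joint range of the prices of several claims, and compute the integrand for a forward start option around the Black–Scholes model.

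## 1 Introduction

There are two standard ways to pass from vanilla prices to the price of an exotic claim. Martingale Optimal Transport (MOT) [2] optimizes over all martingales with the quoted marginals. The local volatility approach [8] selects one of them: given the call price $C(t,x)$ for every maturity $t$ and strike $x$, it uses the diffusion
$$dX_t=\sqrt{2a(t,X_t)}\,dW_t,\qquad a=C_t/C_{xx}.\tag{1.1}$$
Both treat vanilla prices as exact.

Liang, Nutz, Sheng and Tissot-Daguette [16] removed this assumption from MOT by placing each marginal between a bid and an ask marginal in convex order. For one maturity, they showed that a spread of size $\varepsilon$ moves the price by $O(\varepsilon)$ when the payoff is a difference of convex Lipschitz functions, and by $O(\sqrt\varepsilon)$ for digital options when the mid density is bounded. They left open the quantitative theory for several maturities, and proposed to study bid and ask surfaces interpolated across maturities. This paper takes up both questions for local volatility models.

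### 1.1 Local Volatility within the Spread

Let $\bar C$ be the mid surface, $\mathbb P$ its local volatility model, $\bar a$ its coefficient and $\phi=\bar C_{xx}$ its marginal density. A model is calibrated if its call surface satisfies
$$\bar C-\tfrac12\varepsilon s\le C\le\bar C+\tfrac12\varepsilon s .\tag{1.2}$$
Formula (1.1) differentiates the data, so the coefficients of calibrated models need not approach $\bar a$ as $\varepsilon\to0$. We ask how much of this uncertainty reaches the price of a claim $h(X_{T_1},\dots,X_{T_N})$.

### 1.2 The Premium Formula

Suppose that the mid volatility is smooth and nondegenerate, that $s$ is continuous with compact support, and that $h$ is a difference of convex Lipschitz functions. We show that the highest calibrated price is
$$\mathbb E_{\mathbb P}[h]+\kappa\iint\sqrt{2\varepsilon s\phi}\;\bar a\,|\Sigma_h|\,dx\,dt+o(\sqrt\varepsilon).\tag{1.3}$$
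The lowest price is given by the same formula with a minus sign.

The function $\Sigma_h$ is a Greek of the mid model. The gamma of the claim at $(t,x)$ depends on the past fixings. Average it over these fixings conditionally on $X_t=z$, and differentiate in $z$ at $z=x$; the result is $\Sigma_h(t,x)$. It vanishes for European claims, in agreement with the linear rate in [16]. For a forward start option around the Black–Scholes model, it is nonzero almost everywhere between the two dates. Thus a second date changes the rate from $\varepsilon$ to $\sqrt\varepsilon$, even for a convex payoff.

### 1.3 Contributions

Our main result, Theorem 2.3, describes under the assumptions above all first-order price effects that the spread allows. Its proof has three parts.

First, along a subsequence, any family of calibrated models acts on all claims through a single function $b(t,x)$: prices move by $\sqrt\varepsilon\iint b\,\bar a\,\Sigma_h$ to leading order. No uniform ellipticity or regularity is required of the family.

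Second, every such function satisfies $|b|\le\kappa\sqrt{2s\phi}$. Here $\kappa$ is the largest rate at which a call surface can create skewness by oscillating inside a normalized band.

Third, every function obeying this bound is approximately attained. The models that do so oscillate on the scale $\sqrt\varepsilon$ in strike and $\varepsilon$ in maturity.

Formula (1.3) follows by optimizing over $b$. We prove $2/3\le\kappa\le1$, but do not determine $\kappa$. Since $\kappa$ is universal, the ratios between the leading-order premia of different claims are fully explicit.

### 1.4 Related Literature

Besides [16], the closest work is that of Lowther [17]; see [3] for a survey. He proved that a continuous strong Markov martingale is determined by its call surface and depends continuously on it. This shows that the premium tends to zero, but gives no rate. We use his bilinear form $u_tC_{xx}+C_tu_{xx}=0$ of the backward equation.

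Cont [6] proposed the range of prices over models calibrated within the spread as a measure of model uncertainty. Formula (1.3) evaluates this measure to leading order for the local volatility class. Bayesian and regularization methods [13, 1] restrict the volatility through a prior or a penalty, which we do not. Quantitative results for MOT with finitely many marginals can be found in [12, 18]. We are not aware of an earlier identification of the leading term in (1.3).

Several ideas come from elsewhere. Conditional expectations of gamma describe the effect of small changes of volatility in Dupire's functional Itô calculus [9]. Third-order corrections caused by fast oscillations are familiar from stochastic volatility [10]. The scheme of compactness, locality and a subadditive cell problem is that of homogenization [4, 19, 7]. The self-improving estimate in Proposition 3.1 is in the spirit of Bolthausen [5], and the gradient bound in Lemma 4.2 uses Kruzhkov's doubling of variables [15].

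### 1.5 Notation

Subscripts $t,x,y$ on deterministic functions denote partial derivatives. Interest rates are zero. We use the elementary fact that
$$f''\ge-k\ \text{ on }\mathbb R\quad\Longrightarrow\quad f'^2\le2k\,(\sup f-f).\tag{1.4}$$

Fix a smooth, even, convex function $J$ with $J(z)=|z|/2$ for $|z|\ge1$. The *regularized maximum* is
$$\max\nolimits_\eta(A,B)=\tfrac12(A+B)+\eta J\big((A-B)/\eta\big).$$
It is nondecreasing in both arguments, dominates $\max(A,B)$, and equals it when $|A-B|\ge\eta$. For functions $A,B$ of $(t,x)$, its time derivative is a convex combination of $A_t$ and $B_t$. Its second space derivative is at least the same combination of $A_{xx}$ and $B_{xx}$.

**Organization.** Section 2 formulates the problem and states the results. Section 3 expands prices along a sequence of calibrated models. Section 4 studies the cell problem, and Section 5 identifies the attainable limits. Section 6 contains two examples, the first of which gives the lower bound on $\kappa$. Section 7 concludes. Two technical proofs are in Appendix A.

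## 2 Bid–Ask Local Volatility

### 2.1 Models and Spreads

Fix $T>0$ and $x_0>0$. A *local volatility model* is the law $\mathbb Q$ of the solution of $dX_t=\sigma(t,X_t)X_t\,dW_t$, $X_0=x_0$. Here $(t,z)\mapsto\sigma(t,e^z)$ is smooth on $[0,T]\times\mathbb R$, bounded together with each derivative, and bounded away from zero. These bounds may depend on the model. We write $a=\sigma^2x^2/2$ and $C(t,x)=\mathbb E_{\mathbb Q}[(X_t-x)^+]$.

**Assumption 2.1.** The mid model $\mathbb P$ is a local volatility model. The spread profile $s\ge0$ is continuous with compact support in $(0,T)\times(0,\infty)$.

Thus the surface is uncertain on a bounded window and fixed by extrapolation outside it. Objects of the mid model carry a bar, $\bar p$ is its transition density, and $\phi=\bar C_{xx}$.

Let $\mathcal Q_\varepsilon$ be the set of local volatility models satisfying (1.2). If $s$ is smooth and $\varepsilon$ is small, both bounds in (1.2) are call surfaces. Then (1.2) is the convex order constraint of [16], imposed at every maturity.

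We use the following classical facts about a local volatility model.

**(F1)** The transition density is smooth and positive. In logarithmic coordinates, it and its derivatives satisfy Gaussian upper bounds. Over a time interval of length $\tau$, each space derivative costs a factor $\tau^{-1/2}$ and each time derivative a factor $\tau^{-1}$ [11].

**(F2)** The price $u(t,x)=\mathbb E_{\mathbb Q}[(X_S-K)^+\mid X_t=x]$ solves $u_t+au_{xx}=0$, and it solves Dupire's equation in $(S,K)$. Its gamma $\Gamma=u_{xx}$ solves $\Gamma_t+(a\Gamma)_{xx}=0$. Hence $\Gamma$ is the transition density of the diffusion with coefficient $a$, run backward in time from $(S,K)$. In particular, $\Gamma>0$, $\int\Gamma\,dx=1$ and $0\le u_x\le1$.

**(F3)** By (F2) and the Karlin–McGregor theorem [14], the ratio of the gammas of two calls with the same maturity is monotone in $x$.

### 2.2 The Pricing Problem

Fix dates $0=T_0<T_1<\dots<T_N\le T$. Let $\mathcal D$ be the set of differences of convex Lipschitz functions on $\mathbb R_+^N$. It contains forward start options and discretely monitored Asian and lookback options. For $h\in\mathcal D$, identified with $h(X_{T_1},\dots,X_{T_N})$, set
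$$P^+_\varepsilon(h)=\sup_{\mathbb Q\in\mathcal Q_\varepsilon}\mathbb E_{\mathbb Q}[h],\qquad P^-_\varepsilon(h)=\inf_{\mathbb Q\in\mathcal Q_\varepsilon}\mathbb E_{\mathbb Q}[h].$$

Let $U_i=(T_{i-1},T_i)\times(0,\infty)$ and $U=U_2\cup\dots\cup U_N$. For $(t,y)\in U_i$, let $v(t,y;x_1,\dots,x_{i-1})$ be the mid price of $h$ given the past fixings and $X_t=y$. Define on $U$
$$\Sigma_h(t,y)=\frac{\partial}{\partial z}\bigg|_{z=y}\mathbb E_{\mathbb P}\big[v_{yy}(t,y;X_{T_1},\dots,X_{T_{i-1}})\,\big|\,X_t=z\big].$$
With $\theta^x(t,y)=\bar p(T_{i-1},x;t,y)/\phi(t,y)$, Bayes' formula gives
$$\Sigma_h(t,y)=\mathbb E_{\mathbb P}\big[\theta_y^{X_{T_{i-1}}}(t,y)\;v_{yy}(t,y;X_{T_1},\dots,X_{T_{i-1}})\big].\tag{2.1}$$
The proof of Proposition 3.3 shows that $\Sigma_h$ is integrable on $U\cap\operatorname{supp}s$.

### 2.3 Main Results

Near a point, a smooth call surface looks like $t+x^2/2$, up to scaling and an affine function of $x$. A *pattern* is a smooth function $\Phi$ on $\mathbb R^2$, with bounded derivatives of every order, such that
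$$0\le\Phi\le\tfrac12,\qquad\inf\Phi_t>-1,\qquad\inf\Phi_{xx}>-1.$$
Dupire's formula for the surface $t+x^2/2+\Phi$ gives
$$a^\Phi=\frac{1+\Phi_t}{1+\Phi_{xx}},\qquad M^\Phi=\partial_t-a^\Phi\partial_{xx}.$$
Let $e^\Phi$ be the solution, bounded on finite time intervals, of
$$M^\Phi e=2a^\Phi\Phi_x,\qquad e(0,\cdot)=0.\tag{2.2}$$
Set
$$\Lambda(\tau)=\sup_\Phi e^\Phi(\tau,0),\qquad\kappa=\lim_{\tau\to\infty}\frac{\Lambda(\tau)}{\tau}.\tag{2.3}$$

**Theorem 2.2 (Premium Formula).** *The limit in (2.3) exists, and $2/3\le\kappa\le1$. Under Assumption 2.1, for every $h\in\mathcal D$,*
$$\lim_{\varepsilon\to0}\frac{P^\pm_\varepsilon(h)-\mathbb E_{\mathbb P}[h]}{\sqrt\varepsilon}=\pm\,\kappa\iint_U\sqrt{2s\phi}\;\bar a\,|\Sigma_h|\,dx\,dt .$$

The formula is the case $d=1$ of the next result.

**Theorem 2.3 (Joint Range).** *Let Assumption 2.1 hold and let $h_1,\dots,h_d\in\mathcal D$. As $\varepsilon\to0$, the sets*
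$$\mathcal Z_\varepsilon=\Big\{\varepsilon^{-1/2}\big(\mathbb E_{\mathbb Q}[h_k]-\mathbb E_{\mathbb P}[h_k]\big)_{k\le d}\ \Big|\ \mathbb Q\in\mathcal Q_\varepsilon\Big\}$$
*converge in Hausdorff distance to the compact convex set*
$$\mathcal Z=\Big\{\Big(\iint_Ub\,\bar a\,\Sigma_{h_k}\,dx\,dt\Big)_{k\le d}\ \Big|\ b\text{ measurable},\ |b|\le\kappa\sqrt{2s\phi}\Big\}.$$

Smoothness of the competing models is only a convenience.

**Corollary 2.4.** *Both theorems remain true if $\mathcal Q_\varepsilon$ is replaced by the set of laws of all continuous strong Markov martingales whose call surfaces satisfy (1.2).*

*Proof.* See Appendix A. ∎

## 3 Expansion of Prices

Write $\delta=\sqrt\varepsilon$, and let $\varepsilon$ be small. Fix $t_*\in(0,T_1)$ and a compact interval $I\subset(0,\infty)$ with $\operatorname{supp}s\subset(t_*,T)\times\operatorname{int}I$. Constants $c$ may depend on the mid model, $s$, $t_*$, $I$, the dates and the payoff, but never on $\varepsilon$ or $\mathbb Q$.

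For $\mathbb Q\in\mathcal Q_\varepsilon$, put $D=C-\bar C$ and $M=\partial_t-a\partial_{xx}$. Off $\operatorname{supp}s$ we have $D=0$ and $a=\bar a$. Since $D_{xx}\ge-\phi$ and $MC=0$, we get from (1.4)
$$|D|\le c\delta^2,\qquad|D_x|\le c\delta,\qquad MD=a\phi-\bar C_t.\tag{3.1}$$
To a call price $u$ as in (F2) we attach the positive measures
$$\alpha=u_{xx}\,dx\,dt,\qquad\gamma=a\alpha=-u_t\,dx\,dt.$$

### 3.1 A Uniform Estimate

**Proposition 3.1.** *For all $\mathbb Q\in\mathcal Q_\varepsilon$, $S\le T$ and $K>0$, the prices of the $(S,K)$ call satisfy*
$$|u-\bar u|\le c\,\delta\min(K,1/K)\quad\text{on }[0,S]\times(0,\infty).$$

*Proof.* Let $\Delta=\sup|u-\bar u|$, which is at most $K$. Outside $[t_*,S]\times I$, the function $u-\bar u$ solves the mid backward equation, and it vanishes at time $S$. To bound $\Delta$, it therefore suffices to consider a point $(t_0,x)\in[t_*,S)\times I$.

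*Step 1.* Let $\delta\le r\le\sqrt{t_*}$. Let $\nu$ be the law with density $\bar p(t_0-r^2,x;t_0,\cdot)$, and put
$$\theta(t,y)=\frac{\bar p(t_0-r^2,x;t,y)}{\phi(t,y)},\qquad F(t,y)=\frac1{t-t_0+r^2+(y-x)^2}.$$
By (F1), on $[t_0,S]\times I$,
$$\theta\le c/r,\qquad|\theta_y|\le cF,\qquad|\theta_t|+|\theta_{yy}|\le cF/r.\tag{3.2}$$

Apply Itô's formula to $u$ along the mid diffusion started from $\nu$ at time $t_0$. With integrals over $(t_0,S)\times I$, this gives
$$\nu\big((u-\bar u)(t_0,\cdot)\big)=\iint\theta\phi\,(a-\bar a)\,u_{yy}\,dy\,dt=\int\theta\,MD\,d\alpha .$$
The equation for $u_{yy}$ in (F2) shows that $\int M(\theta D)\,d\alpha$ is the difference of the values of $\int\theta Du_{yy}\,dy$ at times $S$ and $t_0$. Each value is $O(\delta^2/r)$, because $u_{yy}$ has unit mass. Expanding $M(\theta D)$ and using (3.1) and (3.2), we obtain
$$\Big|\nu\big((u-\bar u)(t_0,\cdot)\big)-\int2\theta_yD_y\,d\gamma\Big|\le\frac{c\delta^2}r\Big(1+\int F\,d(\alpha+\gamma)\Big).\tag{3.3}$$

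*Step 2.* We claim that, for $t_0<t_1\le S$,
$$\int_{(t_0,t_1)\times I}F\,d(\alpha+\gamma)\le c\int_{t_0}^{t_1}\frac{dt}{\sqrt{(t-t_0)(S-t)}}+\frac{c\Delta}r.\tag{3.4}$$
Replace $F$ by $\chi F$, where $\chi(y)\in[0,1]$ is smooth, has compact support in $(0,\infty)$, and equals one on $I$.

On $\operatorname{supp}\chi$ we have $\bar u_{yy}\le c(S-t)^{-1/2}$, uniformly in $K$. Also $\int F\,dy\le\pi(t-t_0)^{-1/2}$. This bounds the integral against $\bar\alpha+\bar\gamma$ by the first term.

Since $F$ decreases in $t$, integration by parts in $t$ bounds the integral against $\gamma-\bar\gamma$ by $2\Delta\int F(t_0,y)\,dy\le2\pi\Delta/r$. Two integrations by parts in $y$ bound the integral against $\alpha-\bar\alpha$ by
$$\Delta\iint|(\chi F)_{yy}|\,dy\,dt\le c\Delta\int_{t_0}^S(t-t_0+r^2)^{-3/2}dt\le c\Delta/r .$$

*Step 3.* The time integral in (3.4) is at most $\pi$. Moreover, $u-\bar u$ is 1-Lipschitz in space and $\int|y-x|\,\nu(dy)\le cr$. Hence (3.1)–(3.4) give
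$$\Delta\le cr+c\delta\,(1+\Delta/r).$$
Taking $r=\max(2c,1)\,\delta$ yields $\Delta\le c'\delta$.

*Step 4.* Fix $(t,x)$. As a function of $(S,K)$, the difference $u-\bar u$ is bounded by $c\delta$, vanishes at $S=t$, and solves the mid Dupire equation for $K\notin I$. Comparison with the supersolutions $c\delta K$ and $c\delta e^{cS}/K$ completes the proof. ∎

### 3.2 The Limit Field

Let $\varepsilon_n\to0$ and $\mathbb Q_n\in\mathcal Q_{\varepsilon_n}$. On $U_i$, let $u_n^K,\alpha_n^K,\gamma_n^K$ refer to the call with maturity $T_i$ and strike $K$. We omit $K$ when $K=1$. By Proposition 3.1, $\alpha_n\to\bar\alpha$ and $\gamma_n\to\bar\gamma$ as distributions, hence vaguely.

We say that $(\mathbb Q_n)$ *generates* the function $b$ on $U$ if
$$2\delta_n^{-1}\,\partial_xD_n\;\gamma_n\longrightarrow b\,\bar\gamma\quad\text{vaguely on }U.\tag{3.5}$$
By (3.1), every sequence has a subsequence that generates some $b$. This function satisfies $|b|\le c$ and vanishes off $\operatorname{supp}s$. The next lemma shows that the same $b$ governs all strikes.

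**Lemma 3.2.** *Suppose that $(\mathbb Q_n)$ generates $b$, and let $2\le i\le N$. Locally uniformly in $(x,K)\in(0,\infty)^2$,*
$$\frac{(u_n^K-\bar u^K)(T_{i-1},x)}{\delta_n}\longrightarrow E_i(x,K):=\int_{U_i}b\,\theta^x_y\,d\bar\gamma^K,$$
*and $E_i$ is continuous.*

*Proof.* It suffices to prove convergence along every sequence $(x_n,K_n)\to(x,K)$. Enlarge $I$ so that it contains the points $x_n$.

*Step 1.* Let $R_n=d\gamma_n^{K_n}/d\gamma_n$. The coefficient $a$ cancels, so $R_n$ is a ratio of gammas and is monotone in space by (F3).

Let $(t_n,y_n)\to(t,y)\in U_i$, and let $\eta>0$ be small. For large $n$, the number $R_n(t_n,y_n)$ lies between the ratio of the masses of the two gammas on $[y-2\eta,y-\eta]$ and the corresponding ratio on $[y+\eta,y+2\eta]$. These masses are increments of the derivatives of convex functions that converge to smooth limits. They therefore converge to the mid masses.

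Letting $\eta\to0$ shows that $R_n\to d\bar\gamma^K/d\bar\gamma$ locally uniformly on $U_i$. Consequently, (3.5) also holds with $\gamma_n^{K_n}$ and $\bar\gamma^K$.

*Step 2.* Apply (3.3) with $t_0=T_{i-1}$, $S=T_i$ and $r=L\delta_n$, for fixed $L\ge1$. By (3.4) and Proposition 3.1, its right side is at most $c\delta_n/L$.

By convexity, the space derivative of $(u_n^{K_n}-\bar u^{K_n})(t_0,\cdot)$ tends to zero locally uniformly. It is also bounded by one, and $\int(y-x_n)^2\nu(dy)\le cr^2$. Replacing $\nu$ by the point mass at $x_n$ therefore costs $o(\delta_n)$.

It remains to consider $\delta_n^{-1}\int2\theta_y\,\partial_yD_n\,d\gamma_n^{K_n}$. Times in $(t_0,t_0+\eta)$ contribute at most $c(\sqrt\eta+1/L)$, by (3.4). Times in $(S-\eta,S)$ contribute at most
$$c\int_I\big(u_n^{K_n}(S-\eta,y)-u_n^{K_n}(S,y)\big)\,dy\le c\sqrt\eta+c\delta_n.$$
On the remaining region, selected by a continuous cutoff in time, $\theta_y\to\theta_y^x$ uniformly and Step 1 applies. The integral defining $E_i$ converges absolutely, by the estimate for $\bar\gamma$ used in (3.4). Let $n\to\infty$, then $L\to\infty$ and $\eta\to0$. ∎

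**Proposition 3.3.** *If $(\mathbb Q_n)$ generates $b$, then for every $h\in\mathcal D$,*
$$\frac{\mathbb E_{\mathbb Q_n}[h]-\mathbb E_{\mathbb P}[h]}{\delta_n}\longrightarrow\iint_Ub\,\bar a\,\Sigma_h\,dx\,dt.$$

*Proof.* For past fixings $\mathbf x=(x_1,\dots,x_{i-1})$, let $g_{\mathbf x}(x_i)$ be the mid price of $h$ at time $T_i$. By Lemma A.1, $|g_{\mathbf x}''|$ has mass at most $c$ on each interval $[e^k,e^{k+1}]$, $k\in\mathbb Z$.

Write $\mathbf X=(X_{T_1},\dots,X_{T_{i-1}})$. Telescoping over the dates and representing $g_{\mathbf x}$ by out-of-the-money puts and calls gives
$$\mathbb E_{\mathbb Q_n}[h]-\mathbb E_{\mathbb P}[h]=\sum_{i=1}^N\mathbb E_{\mathbb Q_n}\Big[\int(u_n^K-\bar u^K)(T_{i-1},X_{T_{i-1}})\,g_{\mathbf X}''(dK)\Big].$$
Here put–call parity converts differences of put prices into differences of call prices.

By Proposition 3.1, the sum is $O(\delta_n)$. Since $\mathcal D$ contains all smooth functions of compact support, the laws of the fixings under $\mathbb Q_n$ converge weakly to their law under $\mathbb P$.

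The term $i=1$ equals $\int D_n(T_1,K)\,g''(dK)=O(\delta_n^2)$. Now let $i\ge2$. By Proposition 3.1 and Lemma 3.2, the inner integral divided by $\delta_n$ is uniformly bounded and converges locally uniformly in $\mathbf x$ to $\int E_i(x_{i-1},K)\,g_{\mathbf x}''(dK)$. This limit is continuous in $\mathbf x$, because $\mathbf x\mapsto g''_{\mathbf x}$ is vaguely continuous and $|E_i|\le c\min(K,1/K)$. Thus the $i$-th term divided by $\delta_n$ tends to
$$\mathbb E_{\mathbb P}\Big[\int g_{\mathbf X}''(dK)\iint_{U_i}b\,\bar a\;\theta_y^{X_{T_{i-1}}}\,\bar u^K_{yy}\,dy\,dt\Big].$$

By (F1), we have $\int\bar u^K_{yy}\,|g_{\mathbf x}''|(dK)\le c(T_i-t)^{-1/2}$ for $y\in I$, and $\int_I|\theta^x_y|\,dy\le c(t-T_{i-1})^{-1/2}$ for all $x$. So Fubini's theorem applies. Since $\int\bar u_{yy}^K\,g_{\mathbf x}''(dK)=v_{yy}$, formula (2.1) finishes the proof. ∎

## 4 The Cell Problem

In this section, $a=a^\Phi$, $M=M^\Phi$ and $e=e^\Phi$. Every pattern satisfies
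$$|\Phi_x|\le1,\qquad M\Phi=a-1,\qquad M(t+\Phi)=a.\tag{4.1}$$
The set of patterns is invariant under translations and under the reflection $x\mapsto-x$. Let $e^{[r]}$ denote the solution of (2.2) started from zero at time $r$.

**Lemma 4.1.** *The limit in (2.3) exists, equals $\inf_{\tau>0}\Lambda(\tau)/\tau$, and lies in $[0,1]$.*

*Proof.* By (4.1) and the maximum principle, $|e|\le2(t+\Phi)\le2t+1$. After time $\tau$, the difference $e-e^{[\tau]}$ solves the homogeneous equation, so it is at most $\Lambda(\tau)$. Hence $\Lambda(\tau+\tau')\le\Lambda(\tau)+\Lambda(\tau')$, and Fekete's lemma applies. Constant patterns give $\Lambda\ge0$.

For $\lambda>1$, put $g(z)=\lambda-\sqrt{\lambda^2-2z}$ on $[0,\frac12]$. Then $g\ge0$ and $g'=1/(\lambda-g)$. The bounded function $V=-\int_0^\Phi g$ satisfies
$$MV=a\,g'(\Phi)\Phi_x^2-(a-1)\,g(\Phi)\ge a\Big(\frac{\Phi_x^2}{\lambda-g(\Phi)}-g(\Phi)\Big)\ge a\,(2\Phi_x-\lambda).$$
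Comparing $e$ with $V+\lambda(t+\Phi)$ gives $\Lambda(\tau)\le\lambda\tau+O(1)$. Thus $\kappa\le1$. ∎

The next lemma expresses the definition of $\kappa$ through correctors. Part (i) will give the upper bound in Section 5, and part (ii) the matching construction.

**Lemma 4.2.**

*(i) For each $\lambda>\kappa$ there is $A_\lambda<\infty$ such that every pattern admits a smooth $V$ on $\mathbb R^2$ with*
$$|V|\le A_\lambda,\qquad MV\ge a\,(2\Phi_x-\lambda).$$
*The same holds with $-\Phi_x$ in place of $\Phi_x$.*

*(ii) Let $\lambda\in\{\kappa,-\kappa\}$. For each $L\ge1$ there are a pattern and a smooth $V$ on $[-L^2,L^2]\times[-L,L]$ such that*
$$MV=a\,(2\Phi_x-\lambda),\qquad\sup|V|=o(L^2)\quad\text{as }L\to\infty.$$

*Proof.* (i) Choose $\tau$ with $\Lambda(\tau)\le\lambda\tau$, and set
$$V(t,x)=\frac1\tau\int_{t-\tau}^te^{[r]}(t,x)\,dr-\lambda\Phi(t,x).$$
Then $|V|\le2\tau+1+\lambda$, and
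$$MV=2a\Phi_x-\tau^{-1}e^{[t-\tau]}(t,x)-\lambda(a-1)\ge a\,(2\Phi_x-\lambda).$$
Reflection gives the other sign.

(ii) By reflection, we may take $\lambda=\kappa$. Put $\tau=4L^2$ and choose a pattern with $e(\tau,0)\ge\kappa\tau-1$. We show that near-optimality at this one point forces near-optimality on a whole box. Let
$$\iota=\sup_{0\le t\le\tau}\big(\Lambda(t)-\kappa t\big)=o(\tau),\qquad w=\iota+\kappa t-e.$$
Then $w\ge0$ on $[0,\tau]\times\mathbb R$.

*Step 1.* We first show that $|w_x|\le c\sqrt\tau$. Let $\ell^2=4\tau+2$ and $k(z)=2\ell z-z^2$. On the set $0\le x-x'\le\ell$, $0\le t\le\tau$, consider
$$H(t,x,x')=e(t,x)-e(t,x')-k(x-x').$$
Since $k''=-2$ and $|\Phi_x|\le1$,
$$H_t-a(t,x)H_{xx}-a(t,x')H_{x'x'}\le0 .$$
The function $H$ is bounded. It is nonpositive on the parabolic boundary, because $k\ge0$ and $k(\ell)\ge2\sup|e|$. Hence $H\le0$. The same argument applies to $-e$, so $|e_x|\le2\ell$.

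*Step 2.* Let $dZ_r=\sqrt{2a(\tau-r,Z_r)}\,dW_r$ with $Z_0=0$. The Feynman–Kac formula gives $e(\tau,0)=e^{[t]}(\tau,0)+\mathbb E[e(t,Z_{\tau-t})]$. Since $e^{[t]}(\tau,0)\le\kappa(\tau-t)+\iota$, it follows that
$$\mathbb E[w(t,Z_{\tau-t})]\le2\iota+1=o(\tau).\tag{4.2}$$

By Itô's formula for $\Phi$ and (4.1),
$$\tfrac12\langle Z\rangle_r=r+O(1)+\int_0^r\Phi_x\,dZ,$$
and the last integral has variance $O(\tau)$. Therefore $(\langle Z\rangle_r-2r)/\tau\to0$ in $L^2$, uniformly in $r\le\tau$. By the Dambis–Dubins–Schwarz theorem, $Z_r/\sqrt\tau$ converges in law to a nondegenerate Gaussian whenever $r/\tau$ has a limit in $[\frac12,1]$.

*Step 3.* Suppose that, for some $\eta>0$ and along a sequence $\tau\to\infty$, we have $w(t,x)\ge\eta\tau$ at a point with $t\le\tau/2$ and $|x|\le\sqrt\tau$. By Step 1, $w(t,\cdot)\ge\eta\tau/2$ on an interval around $x$ whose length is a fixed multiple of $\sqrt\tau$. By Step 2, along a subsequence, $Z_{\tau-t}$ lies in this interval with probability bounded away from zero. This contradicts (4.2).

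Hence $w=o(\tau)$ uniformly on $[0,2L^2]\times[-L,L]$. The function $V=e-\kappa(t+\Phi)=\iota-w-\kappa\Phi$ has the required properties after a time shift by $L^2$. ∎

## 5 The Attainable Fields

### 5.1 Localization

We work in a fixed compact rectangle $R\subset U_i$, and constants may now depend on $R$. As in Section 3.2, $\alpha$ and $\gamma$ belong to the call with maturity $T_i$ and strike 1. Their masses near $R$ are bounded uniformly in $\mathbb Q\in\mathcal Q_\varepsilon$. By (F2),
$$\int Mf\,d\alpha=0\qquad\text{for all }f\in C_c^\infty(U_i).\tag{5.1}$$

The *tile* with center $z_j=(t_j,x_j)$ and radius $\rho$ is $B_j=\{|t-t_j|<\rho^2,\ |x-x_j|<\rho\}$. Given $\psi\in C_c^\infty(-1,1)$, we write
$$\psi_j(t,x)=\psi\big((t-t_j)/\rho^2\big)\,\psi\big((x-x_j)/\rho\big).$$

**Lemma 5.1.** *Let $0<\beta\le1$ and $F>0$. Suppose that $V$ is smooth and that, on $\operatorname{supp}\psi_j$,*
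$$MV\ge af,\qquad|f|\le F,\qquad|V|\le\beta^2F\rho^2.$$
*Then $\int\psi_j^2f\,d\gamma\le c_\psi\,\beta F\,(\alpha+\gamma)(B_j)$, where $c_\psi$ depends only on $\psi$.*

*Proof.* Put $k=\beta F\rho^2$ and $Y=V-V^2/(2k)$. Since $|V|/k\le\beta\le1$, we have $|Y|\le2|V|$, $|Y_x|\le2|V_x|$ and
$$MY=(1-V/k)\,MV+aV_x^2/k\ge a\,(f-\beta F+V_x^2/k).$$
By (5.1),
$$0=\int\psi_j^2\,MY\,d\alpha+\int Y\,M(\psi_j^2)\,d\alpha-4\int\psi_j\,\partial_x\psi_j\,Y_x\,d\gamma .$$
The middle term is at most $c_\psi\beta^2F(\alpha+\gamma)(B_j)$ in absolute value. For the last term, use
$$8|\psi_j\,\partial_x\psi_j\,V_x|\le\psi_j^2V_x^2/k+16k(\partial_x\psi_j)^2.$$
The terms containing $V_x^2$ cancel, and the claim follows. ∎

Next we relate a tile to the cell problem. Let $\phi_j=\phi(z_j)$, and let
$$\Pi_j=\bar C(z_j)+\bar C_x(z_j)(x-x_j)+\tfrac12\phi_j(x-x_j)^2+\bar C_t(z_j)(t-t_j).$$
On a tile of radius $O(\rho)$ around $z_j$, we have $\bar C-\Pi_j=O(\rho^3)$ and $(\bar C-\Pi_j)_x=O(\rho^2)$. Below, $\rho$ is a fixed multiple of $\delta$. The Taylor error is then negligible compared with the spread.

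For a band width $\omega>0$, consider the relation
$$C=\Pi_j+2\omega\big(\Phi(t',x')-\tfrac14\big),\qquad t'=\frac{\bar C_t(z_j)(t-t_j)}{2\omega},\quad x'=\sqrt{\frac{\phi_j}{2\omega}}\,(x-x_j).\tag{5.2}$$
Where it holds, $a=\bar a(z_j)\,a^\Phi$. Suppose that $M^\Phi V\ge a^\Phi(2\Phi_x-\lambda)$, and let $\tilde V=(2\omega)^{3/2}\phi_j^{-1/2}V(t',x')$. The chain rule gives $M\tilde V\ge af_j$, where
$$f_j=2(C-\Pi_j)_x-\lambda\sqrt{2\omega\phi_j}=2D_x-\lambda\sqrt{2\omega\phi_j}+O(\rho^2).\tag{5.3}$$
Equality for $V$ gives equality for $\tilde V$.

### 5.2 Upper Bound

**Proposition 5.2.** *If $(\mathbb Q_n)$ generates $b$, then $|b|\le\kappa\sqrt{2s\phi}$ almost everywhere.*

*Proof.* Fix $\lambda>\kappa$, a constant $s_R>\max_Rs$, and a large $L$. We drop the index $n$ and set $\omega=\varepsilon s_R$ and $\rho=L\delta$. Use the overlapping tiles with centers in $\rho^2\mathbb Z\times\rho\mathbb Z$. Choose $\psi$ with $\sum_{k\in\mathbb Z}\psi^2(\cdot-k)=1$, so that $\sum_j\psi_j^2=1$.

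*Step 1.* Suppose that the tile $B_j^*$ with center $z_j$ and radius $2\rho$ lies in $R$. Define $\Phi$ on its image by (5.2). Then $\Phi_t>-1$ and $\Phi_{xx}>-1$. Since $\rho^3=o(\varepsilon)$, there is $\eta>0$ such that $\eta\le\Phi\le\frac12-\eta$ for all small $\varepsilon$.

Take a smooth $g$ with values in $[0,\frac12]$ that vanishes on the image of $B_j$ and equals $\frac12$ outside a compact subset of the image of $B_j^*$. For large $L$, we can arrange $|g_t|,|g_{xx}|\le\frac12$. Then $\max_\eta(\Phi,g)$, extended by $\frac12$, is a pattern that agrees with $\Phi$ on the image of $B_j$.

*Step 2.* Lemma 4.2(i) and (5.3) give $M\tilde V\ge af_j$ on $B_j$, with
$$|f_j|\le c\delta,\qquad|\tilde V|\le cA_\lambda\delta^3=cA_\lambda L^{-2}\delta\rho^2.$$
By Lemma 5.1,
$$\int\psi_j^2f_j\,d\gamma\le c_\lambda L^{-1}\delta\,(\alpha+\gamma)(B_j).$$

Let $\chi\ge0$ be continuous with compact support in $\operatorname{int}R$. Multiply by $\chi(z_j)/\delta$, sum over $j$ and let $n\to\infty$. The tiles have bounded overlap, so
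$$\int\chi\,\big(b-\lambda\sqrt{2s_R\phi}\big)\,d\bar\gamma\le c_{\lambda,\chi}/L.$$
Let $L\to\infty$, $\lambda\downarrow\kappa$ and $s_R\downarrow\max_Rs$. Since $R$ is arbitrary and $s$ is continuous, we obtain $b\le\kappa\sqrt{2s\phi}$. The other sign in Lemma 4.2(i) gives the same bound for $-b$. ∎

### 5.3 Construction of Models

Call $b^*$ *simple* if it is a finite sum of functions $\lambda_R\sqrt{2s_R\phi}\,\mathbf 1_R$. Here the $R$ are disjoint compact rectangles in $U$, $\lambda_R=\pm\kappa$, and $0<s_R\le\min_Rs$.

**Proposition 5.3.** *Let $b^*$ be simple and $0<\eta<1/8$. There are models $\mathbb Q_\varepsilon\in\mathcal Q_\varepsilon$, defined for all small $\varepsilon$, such that every $b$ generated by a sequence of them satisfies $\|b-b^*\|_{L^1}\le c\eta$. The constant $c$ does not depend on $\eta$.*

*Proof.* We modify $\bar C$ separately inside each rectangle, so fix one of them. Let $R'$ be the concentric rectangle with sides shortened by the factor $1-\eta$. Choose smooth functions with values in $[0,1]$ as follows:

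- $\chi_R$ has compact support in $\operatorname{int}R$ and equals one on $R'$;
- $\zeta$ has compact support in $(-1,1)$ and equals one on $[-1+\eta,1-\eta]$;
- $\psi$ has compact support in $(-1+\eta,1-\eta)$ and equals one on $[-1+2\eta,1-2\eta]$.

*Step 1: the surface.* For a large $L$, take $\Phi$ and $V$ from Lemma 4.2(ii) with $\lambda=\lambda_R$. Set
$$\omega_0=\varepsilon s_R,\qquad\omega=(1-4\eta)\,\omega_0,\qquad\rho=c_0L\delta.$$
Choose $c_0>0$, independently of $\eta$, $L$ and $\varepsilon$, so that the coordinates in (5.2) map each tile in $R$ into $[-L^2,L^2]\times[-L,L]$. Use the disjoint tiles $B_j\subset R'$ with centers in $2\rho^2\mathbb Z\times2\rho\mathbb Z$, and define $\zeta_j$ in the same way as $\psi_j$.

Let $A_j$ be the right side of the formula for $C$ in (5.2). It has positive time derivative and positive second space derivative. For small $\varepsilon$, it satisfies $|A_j-\bar C|\le(\frac12-\eta)\omega_0$ on $B_j$. Let
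$$A=\bar C+\omega_0\Big(\tfrac12\chi_R-\sum_j\zeta_j\Big).$$
For large $L$ and small $\varepsilon$, we have $A_t>0$ and $A_{xx}>0$. Define
$$C=\max\nolimits_{\eta\omega_0}(A,A_j)\ \text{ on }B_j,\qquad C=A\ \text{ elsewhere}.$$

Near $\partial B_j$ we have $A=\bar C+\omega_0/2$, so $C=A$ there and $C$ is smooth. Where $\zeta_j=1$ we have $A=\bar C-\omega_0/2$, so $C=A_j$. The properties of the regularized maximum give $C_t>0$, $C_{xx}>0$ and $|C-\bar C|\le\omega_0/2$.

The coefficient $a=C_t/C_{xx}$ is smooth and positive, and equals $\bar a$ outside a compact set. It therefore defines a local volatility model $\mathbb Q_\varepsilon$. By uniqueness of bounded solutions of Dupire's equation, its call surface is $C$. Hence $\mathbb Q_\varepsilon\in\mathcal Q_\varepsilon$.

*Step 2: the interiors of the tiles.* Relation (5.2) holds near $\operatorname{supp}\psi_j$, so $M\tilde V=af_j$ there. Moreover, $|\tilde V|\le c\,\delta\rho^2\sup|V|/L^2$. Lemma 5.1, applied to $\pm\tilde V$, gives
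$$\Big|\int\psi_j^2f_j\,d\gamma\Big|\le o_L(1)\,\delta\,(\alpha+\gamma)(B_j).\tag{5.4}$$
Here $o_L(1)$ does not depend on $\varepsilon$ or $j$, and tends to zero as $L\to\infty$ for fixed $\eta$.

*Step 3: the margins.* Let $\chi\ge0$ be smooth with compact support in $\operatorname{int}R'$. For small $\varepsilon$, on $\operatorname{supp}\chi$,
$$1-\sum_j\psi_j^2\le k_1(t)+k_2(x).$$
Here $k_1$ and $k_2$ are the periodic extensions of the rescaled function $1-\psi^2$. They have periods $2\rho^2$ and $2\rho$, and a common mean $m\le2\eta$.

Write $k_2-m=H''$ with $H$ periodic, $H=O(\rho^2)$ and $H'=O(\rho)$. Applying (5.1) to $\chi H$ gives $\int\chi\,(k_2-m)\,d\gamma\to0$.

Next apply (5.1) to $\chi k_1D$. By (3.1), $|Dk_1'|\le c_\eta L^{-2}$, and the terms containing derivatives of $\chi$ are $O(\delta)$. Hence
$$\int\chi k_1\phi\,d\gamma\le\int\chi k_1\bar C_t\,d\alpha+c_\eta L^{-2}\int\chi\,d\alpha+O(\delta).$$
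By Proposition 3.1, $\int\chi\bar C_t\,u_{xx}\,dx$ converges uniformly in $t$. The first term on the right therefore tends to $m\int\chi\bar C_t\,d\bar\alpha$. Altogether,
$$\limsup_{\varepsilon\to0}\int\chi\Big(1-\sum_j\psi_j^2\Big)d\gamma\le\big(c\eta+o_L(1)\big)\int\chi\,d\bar\gamma.\tag{5.5}$$

*Step 4: the field.* Suppose that a sequence of these models generates $b$. Multiply (5.4) by $\chi(z_j)/\delta$ and sum over $j$. Using (5.3), (5.5) and $|D_x|\le c\delta$, we obtain
$$\Big|\int\chi\Big(b-\lambda_R\sqrt{2(1-4\eta)s_R\phi}\Big)d\bar\gamma\Big|\le\big(c\eta+o_L(1)\big)\int\chi\,d\bar\gamma .$$
The constants do not depend on $\chi$. Fixing $L$ large enough, we conclude that $|b-b^*|\le c\eta$ almost everywhere on $R'$. The set $R\setminus R'$ has area at most $c\eta$, and $b$ and $b^*$ are bounded by $c$ there. Both vanish outside the rectangles. ∎

### 5.4 Proof of the Main Results

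*Proof of Theorem 2.3.* The set $\mathcal Z$ is the image of a weak* compact convex set under a weak* continuous linear map, so it is compact and convex.

Let $\varepsilon_n\to0$ and $\mathbb Q_n\in\mathcal Q_{\varepsilon_n}$. A subsequence generates some $b$. By Propositions 3.3 and 5.2, the corresponding points of $\mathcal Z_{\varepsilon_n}$ converge to a point of $\mathcal Z$. Hence $\sup_{z\in\mathcal Z_\varepsilon}\operatorname{dist}(z,\mathcal Z)\to0$.

Conversely, let $z\in\mathcal Z$ be given by $b$. Since $s$ is continuous, $b$ is an $L^1$ limit of uniformly bounded simple functions. The functions $\bar a\Sigma_{h_k}$ are integrable on $U\cap\operatorname{supp}s$, and all generated fields are uniformly bounded. Propositions 5.3 and 3.3 therefore give $\operatorname{dist}(z,\mathcal Z_\varepsilon)\to0$. By compactness of $\mathcal Z$, this convergence is uniform in $z$. ∎

*Proof of Theorem 2.2.* The formula is Theorem 2.3 with $d=1$. The statements about $\kappa$ are Lemma 4.1 and Proposition 6.1 below. ∎

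## 6 Examples

### 6.1 A Moving Lattice

The marginals of a compensated Poisson process live on a lattice that moves at constant speed. The following pattern imitates them.

**Proposition 6.1.** *We have $\kappa\ge2/3$.*

*Proof.* Let $f$ be the 2-periodic function with $f(\xi)=\xi-\xi^2/2$ on $[0,2]$. Let $f_n$ be $(1-1/n)$ times a mollification of $f$ at scale $1/n$. Then $\Phi(t,x)=f_n(x-t)$ is a pattern. With $G=1-f_n'\in[1/n,2]$, its coefficient is $a=G/(1-G')$, evaluated at $x-t$. Define
$$H(\xi)=\int_\xi^\infty G(z)\exp\Big(-\int_\xi^z\frac{dz'}{G(z')}\Big)dz,\qquad Y=\frac HG,\qquad q=\frac Ya .$$
These functions are positive and 2-periodic. We have $H'=Y-G$, and hence $Y'=q-1$. Writing $\langle\cdot\rangle$ for the mean over a period, we get $\langle Y\rangle=\langle G\rangle=1$ and $\langle q\rangle=1$.

The function $q(x-t)$ solves $q_t+(aq)_{xx}=0$, and $e^\Phi$ is 2-periodic in $x$. Therefore
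$$\frac d{dt}\langle q\,e^\Phi\rangle=2\langle Yf_n'\rangle=2\,(1-\langle H\rangle).$$
It follows that $\Lambda(\tau)\ge2(1-\langle H\rangle)\tau$.

As $n\to\infty$, $G(\xi)\to\xi$ locally uniformly on $(0,2)$. Fix $\xi\in(0,2)$. The exponential in $H$ tends to $\xi/z$ for $z<2$. For $z>2$ it tends to zero, by Fatou's lemma. It is always bounded by $e^{-(z-\xi)/2}$. Dominated convergence gives $H(\xi)\to\xi(2-\xi)$ and $\langle H\rangle\to2/3$. ∎

### 6.2 Forward Start Option

Let $\mathbb P$ be the Black–Scholes model with volatility $\sigma$ and $x_0=1$. Let $h(x_1,x_2)=(x_2-kx_1)^+$ with $k>0$. Write $n(\cdot\,;w)$ for the centered normal density with variance $w$. For $T_1<t<T_2$,
$$v_{yy}(t,y;x_1)=\frac1y\,n\Big(\log\frac y{kx_1}+\frac{\sigma^2(T_2-t)}2;\ \sigma^2(T_2-t)\Big).$$
Given $X_t=z$, the variable $\log X_{T_1}$ is normal with mean $(T_1/t)\log z$ and variance $\sigma^2T_1(t-T_1)/t$. Set
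$$\ell(t,y)=\Big(1-\frac{T_1}t\Big)\log y-\log k+\frac{\sigma^2(T_2-t)}2,\qquad w(t)=\sigma^2\Big(T_2-t+\frac{T_1(t-T_1)}t\Big).$$
Convolving the two normal laws and differentiating in $z$ gives
$$\Sigma_h(t,y)=\frac{T_1\,\ell\;n(\ell;w)}{t\,y^2\,w}.$$
Theorem 2.2 now yields the width of the price interval:
$$P_\varepsilon^+(h)-P^-_\varepsilon(h)=\kappa\,\sigma^2T_1\sqrt{2\varepsilon}\int_{T_1}^{T_2}\!\!\int_0^\infty\sqrt{s\phi}\;\frac{|\ell|\,n(\ell;w)}{t\,w}\,dy\,dt+o(\sqrt\varepsilon).$$
The function $\ell$ vanishes only on a curve. The width is therefore of exact order $\sqrt\varepsilon$ as soon as the spread is positive at one point with maturity in $(T_1,T_2)$. This holds even if all options expiring at $T_1$ and $T_2$ are quoted without any spread.

## 7 Conclusion

For a smooth mid model and a compactly supported spread, the calibration risk of local volatility is described to leading order by one function $b$ and the pointwise constraint $|b|\le\kappa\sqrt{2s\phi}$. This gives the premium of every claim in $\mathcal D$ in terms of a mid-model Greek and one universal number.

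The value of that number is the main remaining question. We expect the moving lattice to be optimal, so that $\kappa=2/3$, but have no proof. Our results also do not cover discontinuous payoffs, continuous monitoring, or spreads that extend to extreme strikes.

## A Technical Results and Proofs

**Lemma A.1.** *Let $h\in\mathcal D$, and let $g_{\mathbf x}$ be as in the proof of Proposition 3.3. Then $|g_{\mathbf x}''|([e^k,e^{k+1}])\le c$ for all $\mathbf x$ and all $k\in\mathbb Z$.*

*Proof.* For $i=N$, this follows from the definition of $\mathcal D$. For $i<N$, write
$$g_{\mathbf x}(x)=\int H(x,y)\,p(x,y)\,dy,$$
where $p(x,y)=\bar p(T_i,x;T_{i+1},y)$ and $H(x,y)$ is the mid price at $T_{i+1}$ given the fixings $(\mathbf x,x,y)$.

Solutions of the mid equation driven by the same Brownian motion are ordered martingales. Their expected distance is therefore constant in time, and $H$ is Lipschitz uniformly in $\mathbf x$. The variable $x$ enters $H$ only as an argument of $h$. Hence $H_{xx}(\cdot,y)$ is a measure of total variation at most $c$.

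Differentiate twice in the sense of distributions. Since $\int p_{xx}\,dy=0$,
$$g_{\mathbf x}''=\int H_{xx}\,p\,dy+2\int H_x\,p_x\,dy+\int\big(H(x,y)-H(x,x)\big)\,p_{xx}\,dy.$$
On $[e^k,e^{k+1}]$, the first term has mass at most $c\int\sup_{x\in[e^k,e^{k+1}]}p(x,y)\,dy$, which is bounded uniformly in $k$ by (F1). Again by (F1), the other two terms are bounded by $c/x$. ∎

*Proof of Corollary 2.4.* We use the following consequence of [17, Theorems 1.3 and 1.4]. If the call surfaces of continuous strong Markov martingales converge pointwise to that of another such martingale, then their finite-dimensional distributions converge.

Let $\mathbb Q$ be the law of a continuous strong Markov martingale satisfying (1.2). Then $D=C-\bar C$ is continuous, with $D_t\ge-\bar C_t$ and $D_{xx}\ge-\phi$ as distributions. Fix $\eta>0$ and a continuous $\chi\ge0$ with compact support in $(0,T)\times(0,\infty)$ that equals one near $\operatorname{supp}s$. Put
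$$C_n=\bar C+(1-1/n)\,D*\varrho_n,$$
where $\varrho_n$ is a mollifier. If its radius tends to zero fast enough, then $\partial_tC_n>0$, $\partial_{xx}C_n>0$ and $|C_n-\bar C|\le\varepsilon(s+\eta\chi)/2$.

As in Proposition 5.3, $C_n$ is the call surface of a local volatility model $\mathbb Q_n$. Since $C_n\to C$, the finite-dimensional distributions converge. The marginals agree outside a compact set, so $\mathbb E_{\mathbb Q_n}[h]\to\mathbb E_{\mathbb Q}[h]$ for all $h\in\mathcal D$.

Thus the enlarged set of rescaled price vectors contains $\mathcal Z_\varepsilon$, and is contained in the closure of the corresponding set for the profile $s+\eta\chi$. Apply Theorem 2.3 to both profiles and let $\eta\to0$. ∎
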